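# REALIZABLE MONOTONICITY FOR DIFFUSIONS AND FOR POWERS OF STRICTLY MONOTONE KERNELS

Claude

*Autonomous unpublished manuscript*

AMS Subject classification: Primary. 60J60, 60E15; Secondary. 60J05, 65C05, 81P40.

Stochastic monotonicity, realizable monotonicity, Fill's algorithm, coupling from the past, diffusion, Tsirelson's theorem, Wright–Fisher model.

**Abstract**

Fill's perfect sampling algorithm needs a stochastically monotone kernel, whereas monotone coupling from the past needs an increasing random map that realizes the kernel. We determine when a diffusion has such maps. Consider a well-posed diffusion with bounded continuous coefficients on $\mathbb R^d$, or on $[0,1]^d$ with normal reflection, in the coordinatewise order. The maps exist for all time steps if and only if the drift is cooperative and the covariance has the form $a_{ij}(x)=\langle\sigma_i(x_i),\sigma_j(x_j)\rangle$. For nondegenerate planar diffusions this is Tsirelson's condition for quantum correlations, and it is strictly stronger than stochastic monotonicity. We then show that the obstruction can disappear with time. On any ordered Polish space with least and greatest elements, take a uniformly strictly monotone kernel whose density is bounded above and below and satisfies a Lipschitz condition. All its sufficiently high powers are realized by increasing maps with at most two values. In particular, there is a smooth reversible diffusion on the square to which Fill's algorithm applies for every time step, and which has a monotone transition rule for long steps but none for short ones.

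## 1 Introduction

### 1.1 Two notions of monotonicity

A Markov kernel $K$ on a partially ordered space $\mathcal X$ is *stochastically monotone* if $K(x,F)\le K(y,F)$ for all $x\le y$ and all measurable up-sets $F$. It is *realizably monotone* if it has a *monotone transition rule*. This is a jointly measurable function $\phi$, increasing in its first argument, together with a random element $U$ such that $\phi(x,U)$ has law $K(x,\cdot)$ for every $x$. The first property allows two trajectories to be kept in order, which is what Fill's algorithm [6] uses. The second keeps all trajectories in order at once, as in the monotone coupling from the past of Propp and Wilson [16].

Fill and Machida [7] proved that on a finite poset the two notions agree for all kernels exactly when the Hasse diagram has no cycle. (Their basic counterexample was found independently by Ross.) Dai Pra, Louis and Minelli [4] studied finite posets in continuous time. Machida [13] extended Fill's algorithm to absolutely continuous kernels on continuous spaces, assuming only the weaker notion. This raises the question of how the two notions are related on such spaces.

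On the real line they agree, by the quantile transform; see Bérard and Frénais [1] for the resulting flows. In higher dimensions we know of no earlier criterion. Our first theorem gives one for diffusions with generator

$$\mathcal L=\tfrac12\sum_{i,j}a_{ij}(x)\,\partial_i\partial_j+\sum_i b_i(x)\,\partial_i$$

on $\mathcal X=I^d$, ordered coordinatewise. Here either $I=\mathbb R$, or $I=[0,1]$ with normal reflection. Write $K^t$ for the transition kernel at time $t$, and consider the following conditions.

**(D1)** The drift is *cooperative*: $b_i$ is increasing in $x_j$ for $j\ne i$.

**(D2)** For all $i$ and $j$, the entry $a_{ij}(x)$ depends only on $x_i$ and $x_j$.

**(D3)** There are a real Hilbert space $H$ and maps $\sigma_1,\dots,\sigma_d:I\to H$ such that $a_{ij}(x)=\langle\sigma_i(x_i),\sigma_j(x_j)\rangle$ for all $i,j,x$.

No regularity is required of the maps $\sigma_i$.

**Theorem 1.1.** *Suppose that $a$ and $b$ are bounded and continuous, and that the diffusion exists and is unique in law from every starting point.*

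*(a) $K^t$ is stochastically monotone for every $t>0$ if and only if (D1) and (D2) hold.*

*(b) The following are equivalent:*

- *(i) $K^t$ is realizably monotone for every $t>0$;*
- *(ii) $K^t$ is realizably monotone for a sequence of times $t\downarrow0$;*
- *(iii) (D1) and (D3) hold.*

*(c) If (D3) fails, there are a finite set $A\subseteq\mathcal X$ and $\varepsilon>0$ such that, for $0<t<\varepsilon$, every coupling of the laws $K^t(x,\cdot)$, $x\in A$, violates the order with probability at least $\varepsilon$.*

On $\mathbb R^d$, part (a) goes back to Herbst and Pitt [10] and Chen and Wang [3]. We include a short proof because we also need it on the cube. For Lipschitz $b$ and $\sigma_i$, the implication (iii)$\Rightarrow$(i) is the familiar comparison theorem [8]. It is also classical that the infinitesimal covariance of a stochastic flow is a positive definite kernel [12]. What (b) adds is that (D3), a condition on the generator alone, is necessary for any monotone coupling, whether or not it comes from a flow, and is sufficient without smoothness.

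The gap between (D2) and (D3) is a real one. In the plane it is exactly the gap between non-signalling and quantum correlations (Corollary 3.1). The same obstruction shows that the neutral Wright–Fisher diffusion with parent-independent mutation, which is always stochastically monotone, is realizably monotone at all times only when there are at most three alleles (Proposition 3.3).

Our second theorem concerns long steps and arbitrary orders. Its conditions (S1)–(S3) are stated in Section 2.2. They ask for a density that is bounded above and below, a Lipschitz bound in the starting point, and a uniform form of strict monotonicity, all with one constant $C\ge2$.

**Theorem 1.2.** *Let $\mathcal X$ be a Polish space with a closed partial order and least and greatest elements. Let $K$ satisfy (S1)–(S3). Then there is an integer $t_0=O(C^5\log C)$, with an absolute implied constant, such that for every stochastically monotone kernel $L$ the kernel $LK^{t_0}$ has a monotone transition rule whose maps take at most two values. In particular, $K^t$ has such a rule for every integer $t\ge t_0$.*

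The theorem and its proof were suggested by an analogy with eventually entanglement breaking quantum channels [9]. It is a structural result, and we do not claim that it gives an efficient sampler. For diffusions it has the following consequence.

**Theorem 1.3.** *Let a diffusion on $[0,1]^d$ satisfy (D1) and (D2). Suppose that it is smooth, elliptic and symmetric across the faces, and has an irreducible drift, in the sense of (E1) and (E2) in Section 2.2. Then $K^t$ is realizably monotone for all sufficiently large real $t$, whether or not (D3) holds.*

Section 1.2 gives an example in which both regimes occur. Section 2 states the conditions and develops the tools. The theorems are proved in Sections 3.1–3.3, and the planar and Wright–Fisher cases are treated in Sections 3.4 and 3.5.

### 1.2 A simple example

Let $\mathcal X=[0,1]^2$. Choose a smooth function $\rho$ supported in $[0.4,0.6]^2$, with $|\rho|\le3/4$, such that for some $r<r'$ and $s<s'$,

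$$\rho(r,s)=\rho(r,s')=\rho(r',s)=3/4,\qquad \rho(r',s')=-3/4.$$

Put $a_{11}=a_{22}=1$ and $a_{12}=a_{21}=\rho$. With $u(x)=(2-\cos\pi x_1-\cos\pi x_2)/4$ and $V=e^{Mu}$, define

$$\mathcal Lf=\tfrac12e^{-V}\operatorname{div}(e^Va\nabla f).$$

This diffusion is reversible, with stationary density proportional to $e^V$, and it satisfies (D2). Writing subscripts on $V$, $\rho$ and $u$ for derivatives, we have

$$2\,\partial_2b_1=V_{12}+\rho V_{22}+\rho_2V_2+\rho_{22}.$$

Off the support of $\rho$ this equals $M^2Vu_1u_2\ge0$. On the support it equals $V[M^2u_2(u_1+\rho u_2)+O(M)]$, which is positive for large $M$ because $u_1\ge0.9\,u_2>0$ there. The same holds for $\partial_1b_2$. So for large $M$, (D1) holds and every $K^t$ is stochastically monotone.

The transition and stationary densities are continuous and positive on the closed square. Hence Machida's theorem [13, Theorem 1.2 and Proposition 3.2] shows that Fill's algorithm, run with his $\gamma$-coupling, samples exactly from the stationary law for every step size $t$. The jointly measurable upward kernels that it needs exist by Section 2.1 and disintegration.

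Now suppose that (D3) held. Then $\sigma_1$ and $\sigma_2$ would take unit vectors as values, and

$$\begin{aligned}3&=\langle\sigma_1(r),\sigma_2(s)+\sigma_2(s')\rangle+\langle\sigma_1(r'),\sigma_2(s)-\sigma_2(s')\rangle\\ &\le|\sigma_2(s)+\sigma_2(s')|+|\sigma_2(s)-\sigma_2(s')|\le2\sqrt2 .\end{aligned}$$

This is false, so $K^t$ has no monotone transition rule when $t$ is small. On the other hand, (E2) holds, and (E1) holds when $\rho$ is extended oddly in each variable. Thus $K^t$ does have a monotone rule when $t$ is large.

## 2 Conditions and their properties

### 2.1 The setting

Functions and up-sets are Borel, and "increasing" means nondecreasing. We write $m(f)=\int f\,dm$, and $\|m\|=|m|(\mathcal X)$ for a signed measure $m$.

*Monotone couplings.* Let $P_1,P_2$ be probability measures on a Polish space with a closed partial order. The Nachbin–Strassen theorem [11] says that $P_1(F)\le P_2(F)$ for all up-sets $F$ if and only if some coupling of $P_1$ and $P_2$ is supported on $\mathcal V=\{(y,z):y\le z\}$. If $P_1$ and $P_2$ depend measurably on a parameter, the coupling can be chosen to do so too. This follows from measurable selection of optimal transport plans [19, Corollary 5.22], with the continuous cost $1\wedge\operatorname{dist}(\cdot,\mathcal V)$; see also [14].

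*Diffusions.* The matrix $a$ is symmetric and nonnegative definite. The diffusion is the weak solution of

$$dX_t=b(X_t)\,dt+a^{1/2}(X_t)\,dW_t+d\eta_t. \tag{2.1}$$

Here $\eta=0$ if $I=\mathbb R$. If $I=[0,1]$, the $i$th coordinate of $\eta$ is the usual reflection term that keeps the $i$th coordinate of $X$ in $I$.

### 2.2 Regularity conditions

For Theorem 1.2, let $\hat0$ and $\hat1$ be the least and greatest elements. Let $K$ have a jointly measurable density $k$ with respect to a probability measure $\nu$. Fix an increasing function $u$ with $u(\hat0)=0$ and $u(\hat1)=1$, and a constant $C\ge2$.

**(S1)** $1/C\le k\le C$, and $\operatorname{Var}_\nu(u)\ge1/C$.

**(S2)** $|k(y,z)-k(x,z)|\le C\,[u(y)-u(x)]$ for all $x\le y$ and all $z$.

**(S3)** $K(y,F)-K(x,F)\ge C^{-1}[u(y)-u(x)]\,\nu(F)\nu(F^c)$ for all $x\le y$ and all up-sets $F$.

For Theorem 1.3 we use the following.

**(E1)** $a$ is positive definite, and $a,b$ extend to smooth functions on the torus $(\mathbb R/2\mathbb Z)^d$ in such a way that $\mathcal L$ commutes with each reflection $x_i\mapsto-x_i$.

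**(E2)** Draw an arrow $i\to j$ when $i\ne j$ and $\partial_ib_j\not\equiv0$. The resulting directed graph on $\{1,\dots,d\}$ is strongly connected.

Under (E1), equation (2.1) has Lipschitz coefficients and is well posed. Its solution is obtained by folding the diffusion on the torus onto the cube.

**Remark 2.1.** (a) On a finite poset with $\hat0\ne\hat1$, (S1)–(S3) hold whenever $K$ has positive entries and $K(x,F)<K(y,F)$ for all $x<y$ and all nontrivial up-sets $F$. It suffices to take $\nu$ uniform and $u$ strictly increasing. These kernels form an open set, which is dense among the stochastically monotone ones: mix any such kernel with a small multiple of $\frac12\nu+\frac12[(1-u(x))\delta_{\hat0}+u(x)\delta_{\hat1}]$.

(b) Condition (S3) cannot be dropped. On $\{0,1\}^2$, let the rows of $P$ at $00,10,01,11$ be uniform on $\{00,10\}$, $\{00,11\}$, $\{10,01\}$, $\{10,11\}$, respectively. This is Example 1.1 of [7]. Let $K$ be the average of $P$ and the uniform kernel. It is stochastically monotone and satisfies (S1) and (S2). Put

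$$e_1=\delta_{10}-\delta_{00},\quad e_2=\delta_{11}-\delta_{10},\quad e_3=\delta_{01}-\delta_{00},\quad e_4=\delta_{11}-\delta_{01}.$$

Then $4K$ exchanges $e_1$ and $e_2$ and fixes $e_3$ and $e_4$.

Suppose that $t$ is odd and $\phi$ is a monotone rule for $K^t$. If $x\le y$ and $K^t(x,F)=K^t(y,F)$ for an up-set $F$, then almost surely $\phi(x)\in F$ if and only if $\phi(y)\in F$. Since $e_2(\{11\})>0$, the event $\phi(00)\ne\phi(10)=11$ has positive probability. On this event:

- $e_2(\{10,11\})=0$ gives $\phi(00)=10$;
- then $e_3(\{11\})=0$ gives $\phi(01)=10$;
- then $e_4(\{01,11\})=0$ gives $\phi(11)\ne11$.

This contradicts $\phi(11)\ge\phi(10)$. So no odd power of $K$ is realizably monotone.

### 2.3 Two limiting arguments

**Lemma 2.2.** *Let $\mathcal X$ be $\mathbb R^d$, $[0,1]^d$, or the simplex $\{x\ge0:\sum x_i\le1\}$. Suppose that $K_n(x,\cdot)\to K(x,\cdot)$ weakly for every $x$. If all $K_n$ are stochastically monotone, so is $K$. If all $K_n$ are realizably monotone and $K(x,\cdot)$ is weakly continuous in $x$, then $K$ is realizably monotone.*

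*Proof.* Couplings of convergent marginals are tight, and the order is closed. This proves the first assertion.

For the second, let $D$ be the set of rational points of $\mathcal X$. The same argument in $\mathcal X^D$ gives a random family $U=(U_y)_{y\in D}$, increasing in $y$, with $U_y\sim K(y,\cdot)$. Define

$$\phi(x,U)=\sup\{U_y:y\in D,\ y\le x\}.$$

This is jointly measurable and increasing in $x$. On $\mathbb R^d$ it is finite, being at most $U_z$ for any rational $z\ge x$. The index set of the supremum is countable and closed under coordinatewise maxima. Hence $\phi(x,U)=\lim U_{y_m}$ for a sequence $y_m\uparrow x$. By weak continuity its law is $K(x,\cdot)$. □

The next lemma is the source of (D3). Passing to a Gaussian limit in order to obtain a semidefinite condition is also the idea behind the "macroscopic locality" of Navascués and Wunderlich [15].

**Lemma 2.3.** *Let $A\subseteq\mathbb R^d$ be finite and closed under coordinatewise minima. Let $t_n>0$, and let $(Y^x_n)_{x\in A}$ be random families such that*

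$$(Y_n^x-x)/\sqrt{t_n}\ \Rightarrow\ N(0,a(x))\qquad\text{for each }x\in A.$$

*Suppose that $x\mapsto Y^x_n$ is increasing with probability tending to one. Then there are random variables $\xi_i(s)$ on one probability space such that $(\xi_1(x_1),\dots,\xi_d(x_d))$ has law $N(0,a(x))$ for each $x\in A$.*

*Proof.* Let $(\xi^x)_{x\in A}$ be a subsequential joint limit in law of the normalized increments. If $x\le y$ and $x_i=y_i$, then $\xi_i^x\le\xi_i^y$ almost surely. Both variables are centered, so they are almost surely equal. If merely $x_i=y_i$, compare each of $x$ and $y$ with $x\wedge y$. Thus $\xi^x_i$ depends on $x$ only through $x_i$. □

The Gaussian convergence holds for $Y_n^x\sim K^{t_n}(x,\cdot)$ when $t_n\to0$ and $x$ is an interior point. Indeed, with probability tending to one no reflection occurs, and the drift contributes $O(t_n)$. Replacing $a^{1/2}(X_s)$ by $a^{1/2}(x)$ changes the stochastic integral by $o(\sqrt{t_n})$ in $L^2$.

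### 2.4 An Euler scheme

Assume the hypotheses of Theorem 1.1. Let $G_n=I\cap[-n,n]\cap n^{-1}\mathbb Z$. For a function $g$ on $I^d$, let $g^n$ be obtained from its values on $G_n^d$ by piecewise linear interpolation in each coordinate, with constant extension beyond the end points.

This operation preserves nonnegative definiteness, independence of a given coordinate, and monotonicity in a given coordinate. The functions $a^n$ and $b^n$ are Lipschitz and uniformly bounded, and they converge locally uniformly to $a$ and $b$.

Let $\Sigma_n(x)$ be a Lipschitz $d\times m_n$ matrix with

$$\Sigma_n\Sigma_n^{T}=a^n+n^{-1}\mathrm{Id}. \tag{2.2}$$

Let $Z$ be uniform on the sphere of radius $\sqrt{m_n}$ in $\mathbb R^{m_n}$. It is bounded and rotation invariant, and has identity covariance. Let $K_{n,h}$ be the kernel with transition rule

$$\psi(x,Z)=\operatorname{pr}\big(x+h\,b^n(x)+\sqrt h\,\Sigma_n(x)Z\big), \tag{2.3}$$

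where $\operatorname{pr}$ is the nearest point projection onto $I^d$, an increasing map.

**Lemma 2.4.** *Let $j_n$ be positive integers with $m_n/j_n\to0$, and put $h=t/j_n$. Then $K_{n,h}^{j_n}(x,\cdot)\to K^t(x,\cdot)$ weakly. Also, $K^t(x,\cdot)$ is weakly continuous in $x$.*

*Proof.* Let $Y^n$ be the linearly interpolated path obtained by adding to $x$ the successive increments in (2.3) before projection. These increments are uniformly $O(\sqrt{hm_n})=o(1)$. Their conditional means and covariances are $hb^n$ and $h(a^n+n^{-1}\mathrm{Id})$, evaluated at the current state. Hence the paths $Y^n$ are tight.

At multiples of $h$ the chain agrees with $X^n=\Gamma(Y^n)$. Here $\Gamma$ is the identity if $I=\mathbb R$, and otherwise is the Skorokhod map of $[0,1]$ applied to each coordinate. It is continuous for uniform convergence. By the standard martingale argument [5, Section 7.4], every limit point $(X,Y)$ has $X=\Gamma(Y)$, and $Y-x-\int b(X)\,ds$ is a continuous martingale with bracket $\int a(X)\,ds$. So $X$ solves (2.1), and uniqueness in law identifies it.

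The same argument applied to solutions started at $x_n\to x$ proves the continuity. □

### 2.5 Separable operators

We now work in the setting of Theorem 1.2. An *operator* is a signed kernel $T$ such that $\|T\|:=\sup_x\|T(x,\cdot)\|<\infty$ and $T1$ is constant. It is *monotone* if it maps bounded increasing functions to increasing functions. A finite signed measure $m$ is *upward* if $m(\mathcal X)=0$ and $m(F)\ge0$ for all up-sets $F$. Equivalently, $m(f)\ge0$ for all bounded increasing $f$.

Call $T$ *separable* if

$$T(x,\cdot)=\mu+\int h_w(x)\,m_w\,\gamma(dw), \tag{2.4}$$

where:

- $\mu$ is a finite signed measure and $\gamma$ is a finite positive measure on some parameter space;
- $h_w(x)\in[0,1]$ is jointly measurable and increasing in $x$, with $h_w(\hat0)=0$;
- $(m_w)$ is a measurable family of upward measures, with finite *weight* $\int\|m_w\|\,\gamma(dw)$.

**Lemma 2.5.** *Sums of separable operators are separable, and the weights add. If $T$ is separable and $S$ is monotone, then $TS$ and $ST$ are separable, with weight at most $2\|S\|$ times that of $T$.*

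*Proof.* For sums, take the disjoint union of the parameter spaces. For $TS$, replace $\mu$ by $\mu S$ and $m_w$ by the upward measure $m_wS$. For $ST$ with $S\ne0$, replace $h_w$ by $[Sh_w-Sh_w(\hat0)]/(2\|S\|)$ and $m_w$ by $2\|S\|m_w$, and absorb the terms independent of $x$ into $\mu$. □

The next construction cancels common mass before applying the Nachbin–Strassen theorem, as the $\gamma$-coupling of [13] does.

**Proposition 2.6.** *Suppose that in (2.4) $\mu$ is a probability measure, the $m_w$ have jointly measurable densities with respect to $\nu$, and $\int m_w^-\,\gamma(dw)\le\mu$. Then for every stochastically monotone kernel $L$, the kernel $LT$ has a monotone transition rule whose maps take at most two values.*

*Proof.* Let $c_w=m_w^-(\mathcal X)=m_w^+(\mathcal X)$ and $p=\int c_w\,\gamma(dw)\le1$. With probability $1-p$, let $\phi$ be a constant map, with value drawn from the normalization of $\mu-\int m_w^-\,\gamma(dw)$.

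With probability $p$, draw $w$ from $c_w\gamma(dw)/p$. Since $m_w$ is upward, Section 2.1 lets us draw $Y\le Y'$ with laws $m_w^-/c_w$ and $m_w^+/c_w$. Draw an independent uniform $\tau\in(0,1)$. Put $\phi(x)=Y'$ if $\tau<Lh_w(x)$, and $\phi(x)=Y$ otherwise.

The map $\phi$ is increasing, and $\phi(x)$ has law

$$\mu-\int m_w^-\,d\gamma+\int\big[(1-Lh_w(x))\,m_w^-+Lh_w(x)\,m_w^+\big]\,d\gamma=LT(x,\cdot).\qquad\square$$

## 3 Monotone transition rules

### 3.1 Proof of Theorem 1.1

*Necessity in (a).* Take interior points $x\le y$ that differ only in a coordinate $l\notin\{i,j\}$. Apply Lemma 2.3 to $A=\{x,y\}$ and monotone couplings of $K^t(x,\cdot)$ and $K^t(y,\cdot)$. It gives $a_{ij}(x)=a_{ij}(y)$.

From an interior point the boundary is reached by time $t$ with probability $o(t)$. So the $i$th coordinate of $K^t(x,\cdot)$ has mean $x_i+tb_i(x)+o(t)$. It follows that $b_i(x)\le b_i(y)$ for interior $x\le y$ with $x_i=y_i$. Continuity extends both conclusions to the boundary.

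This argument for (D1) needs only a sequence of times tending to zero. Hence it also shows that (ii) implies (D1).

*Sufficiency in (a).* Take $m_n=d$. By rotation invariance, $K_{n,h}$ does not depend on which square matrix $\Sigma_n$ satisfying (2.2) is used. We may therefore use a different one for each coordinate direction.

Fix $i$, and let $\Sigma_n$ be the Cholesky factor for an ordering of the coordinates in which $i$ comes last. It is Lipschitz, because the matrices in (2.2) are bounded and uniformly positive definite for fixed $n$. Its rows $j\ne i$ are determined by the entries of (2.2) outside row and column $i$. By (D2) they do not depend on $x_i$.

Now increase $x_i$ by $\delta>0$ in (2.3). Before projection, the coordinates $j\ne i$ do not decrease, by (D1). The $i$th coordinate increases by at least $\delta(1-c_n\sqrt h)$, where $c_n$ does not depend on $h\le1$. Thus, for small $h$, the law $K_{n,h}(x,\cdot)$ is stochastically increasing in each coordinate of $x$. So $K_{n,h}$ and its powers are stochastically monotone. Choose $j_n$ large enough, and apply Lemmas 2.4 and 2.2.

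*Proof of (iii)$\Rightarrow$(i).* Let $\sigma_i^n$ be the interpolation of $\sigma_i$ from $G_n$. These maps are Lipschitz, and they take values in a common finite-dimensional subspace of $H$. For $i\ne j$,

$$\langle\sigma_i^n(x_i),\sigma_j^n(x_j)\rangle=a^n_{ij}(x),$$

while convexity gives $|\sigma_i^n|^2\le a_{ii}^n$. Adjoin $d$ new orthonormal vectors. To $\sigma^n_i$ add the $i$th of them, multiplied by the Lipschitz function

$$\big(a_{ii}^n+n^{-1}-|\sigma_i^n|^2\big)^{1/2}.$$

The resulting vectors are the rows of a matrix $\Sigma_n$ that satisfies (2.2) and whose $i$th row depends only on $x_i$. The preceding calculation now applies to this single matrix in every coordinate direction. For small $h$, therefore, $\psi(\cdot,Z)$ is increasing for every value of $Z$. Compositions of independent copies realize the powers of $K_{n,h}$, and Lemmas 2.4 and 2.2 give (i).

*Proof of (c).* We first show that (D3) holds if it holds on every finite grid $G^d$ with $G$ in the interior of $I$.

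On a grid, (D3) asks for a nonnegative definite matrix indexed by $\{1,\dots,d\}\times G$, some of whose entries are prescribed by $a$. The diagonal entries are among these, so all entries are bounded by $\max_i\sup a_{ii}$. By compactness and the continuity of $a$, such a matrix then also exists when $G$ contains end points of $I$. By Tychonoff's theorem there is a nonnegative definite kernel on all of $\{1,\dots,d\}\times I$ with the prescribed entries. Such a kernel is the Gram kernel of a family of vectors, which gives (D3).

Consequently, if (D3) fails, it fails on some interior grid $A=G^d$. If no $\varepsilon$ had the property in (c), there would be times $t_n\to0$ and couplings that preserve the order on $A$ with probability tending to one. The variables $\xi_i(s)$ of Lemma 2.3, regarded as vectors in $L^2$, would then satisfy (D3) on $A$. This contradiction proves (c).

Part (c) and the first step give (ii)$\Rightarrow$(iii). The implication (i)$\Rightarrow$(ii) is trivial. □

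### 3.2 Proof of Theorem 1.2

We compare $K$ with an operator of rank one, deduce that a power of $K$ is separable, and then make the negative parts small enough for Proposition 2.6.

*Step 1: comparison.* By (S3), $K$ is stochastically monotone. Hence the measures

$$m_z=K(z,\cdot)-K(\hat0,\cdot)$$

and $m_{\hat1}-m_z$ are upward. Define

$$\ell=\frac{m_{\hat1}}{2C^2},\qquad R(x,\cdot)=u(x)\,\ell,\qquad N=K-R,\qquad\Lambda=4C^4.$$

The operator $R$ is separable and monotone, and $\|N\|\le2$.

For an up-set $F$ put $q=\nu(F)\nu(F^c)$. Integrate (S2) over whichever of $F$ and $F^c$ has the smaller measure. Together with (S3) this gives, for $x\le y$,

$$C^{-1}q\,[u(y)-u(x)]\le K(y,F)-K(x,F)\le2Cq\,[u(y)-u(x)].$$

Taking $x=\hat0$ and $y=\hat1$ yields $q/(2C^3)\le\ell(F)\le q/C$. Hence $K(y,F)-K(x,F)$ lies between $R(y,F)-R(x,F)$ and $\Lambda$ times that quantity. By integration over level sets, $N$ and $\Lambda R-K$ are monotone.

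Put $\lambda=\ell(u)$, so that $R^2=\lambda R$. Then

$$\lambda\ge\frac1{2C^3}\int_0^1\nu(u>s)\,\nu(u\le s)\,ds\ge\frac{\operatorname{Var}_\nu(u)}{2C^3}\ge\frac1{2C^4}.$$

With $\theta=1-1/\Lambda$, the operator $\theta K-N=R-K/\Lambda$ is monotone. By telescoping, so is $\theta^rK^r-N^r$ for each $r\ge1$. Thus, for bounded increasing $f$,

$$\ell(N^rf)\le\theta^r\ell(K^rf)\le\theta^r\Lambda\lambda\,\ell(K^{r-1}f). \tag{3.1}$$

*Step 2: $K^2+2C^3R$ is separable.* By (S2), the function

$$h_z(x)=\frac{k(x,z)-k(\hat0,z)+Cu(x)}{2C}$$

is increasing in $x$, vanishes at $\hat0$, and is at most one. Since $\int[k(x,z)-k(\hat0,z)]\,\nu(dz)=0$, we have

$$\begin{aligned}K^2(x,\cdot)+2C^3R(x,\cdot)=K^2(\hat0,\cdot)&+2C\int h_z(x)\,m_z\,\nu(dz)\\&+C\,u(x)\int(m_{\hat1}-m_z)\,\nu(dz).\end{aligned}$$

This has the form (2.4), with weight at most $6C$.

*Step 3: a separable power.* Telescoping gives $K^r=N^r+\sum_{s=0}^{r-1}N^sRK^{r-1-s}$. Multiply on the left by $K^2$ and use $R^3=\lambda^2R$ to obtain

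$$\begin{aligned}K^{r+2}={}&(K^2+2C^3R)N^r+\sum_{s=1}^{r-1}K^2N^sRK^{r-1-s}+(K^2-R^2)RK^{r-1}\\&+\big[\lambda^2RK^{r-1}-2C^3RN^r\big].\end{aligned}\tag{3.2}$$

The operator $K^2-R^2=KN+NR$ is monotone. So every term in the first line is separable, by Step 2 and Lemma 2.5.

The bracket is $u(x)$ times the measure $\lambda^2\ell K^{r-1}-2C^3\ell N^r$. By (3.1) this measure is upward as soon as $2C^3\Lambda\theta^r\le\lambda$. That inequality holds for

$$r=\lceil4C^4\log(16C^{11})\rceil.$$

Therefore $K^{r+2}$ has a representation (2.4), in which $\mu=K^{r+2}(\hat0,\cdot)$. By Lemma 2.5 its weight is at most $\omega:=e^{c_0r}$, for an absolute constant $c_0$.

*Step 4: small negative parts.* Multiply this representation on the right by $K^{s+1}$. If $m$ has total mass zero, (S1) gives $\|mK^s\|\le(1-1/C)^s\|m\|$. Hence $mK^{s+1}$ has a density bounded in absolute value by $C(1-1/C)^s\|m\|$. Consequently

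$$\int(m_wK^{s+1})^-\,\gamma(dw)\le C(1-1/C)^s\omega\,\nu,\qquad\mu K^{s+1}\ge C^{-1}\nu.$$

For $s=\lceil C\log(C^2\omega)\rceil$, Proposition 2.6 applies to $K^{t_0}$ with

$$t_0=r+s+3=O(C^5\log C).\qquad\square$$

### 3.3 Proof of Theorem 1.3

Let $\nu$ be Lebesgue measure on the cube, and put

$$u(x)=\frac1{2d}\sum_i(1-\cos\pi x_i).$$

We verify (S1)–(S3) for $K=K^1$. Theorem 1.2 with $L=K^{t-t_0}$, which is stochastically monotone by Theorem 1.1(a), then completes the proof. Below, $c$ denotes positive constants that depend only on the diffusion.

The density $k(x,z)$ is a finite sum of values of the heat kernel on the torus, so it is smooth and positive. This gives (S1). It is also even in $x_i$ about both $0$ and $1$. Hence $|\partial_{x_i}k|$ is bounded by a multiple of $\sin\pi x_i$. Integrating along the segment from $x$ to $y$ gives (S2).

For (S3), let $f$ be smooth on the torus, even in each coordinate, and increasing on the cube. Put $v_i(t,\cdot)=\partial_iK^tf$. By (D2), $\partial_ia_{jl}=0$ unless $i\in\{j,l\}$. Differentiating the backward equation therefore gives

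$$\partial_tv_i=\mathcal L_iv_i+\sum_{j\ne i}(\partial_ib_j)\,v_j, \tag{3.3}$$

where

$$\mathcal L_i=\mathcal L+\tfrac12(\partial_ia_{ii})\,\partial_i+\sum_{j\ne i}(\partial_ia_{ij})\,\partial_j+\partial_ib_i .$$

Consider (3.3) on the part $\mathcal M_i=\{0\le x_i\le1\}$ of the torus, a compact manifold with smooth boundary. The function $v_i$ vanishes on this boundary. On the cube, $v_i$ and each $(\partial_ib_j)v_j$ are nonnegative, by Theorem 1.1(a) and (D1). They are even in every coordinate other than $x_i$, so they are nonnegative on all of $\mathcal M_i$.

Let $q_i^t$ be the Dirichlet heat kernel of $\mathcal L_i$ on $\mathcal M_i$, and put $\epsilon=1/(2d)$. Then

$$q_i^t(x,z)\ge c\,\sin(\pi x_i)\sin(\pi z_i),\qquad\epsilon\le t\le1. \tag{3.4}$$

To see this standard bound, split the time into pieces $\epsilon/3$, $t-2\epsilon/3$ and $\epsilon/3$, and restrict both intermediate points to a fixed closed interior ball. The middle factor is bounded below by the strong maximum principle. The integrals of the two outer factors are bounded below by Hopf's boundary lemma, applied to $\mathcal L_i$ and to its adjoint.

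Write $w_l=\int\sin(\pi z_l)\,\partial_lf(z)\,\nu(dz)$. Duhamel's formula and (3.4) give

$$v_l(t,x)\ge c\,w_l\sin\pi x_l\qquad(\epsilon\le t\le1).$$

Suppose that $i\to j$, and that $v_j(s,z)\ge c\,w_l\sin\pi z_j$ on the cube for $s_0\le s\le1$. Then for $s_0+2\epsilon\le t\le1$,

$$v_i(t,x)\ge\int_{s_0}^{s_0+\epsilon}\!\!\int q_i^{t-s}(x,z)\,\partial_ib_j(z)\,v_j(s,z)\,\nu(dz)\,ds\ge c\,w_l\sin\pi x_i .$$

By (E2), any $i$ is joined to any $l$ by at most $d-1$ arrows. Therefore

$$\partial_iKf(x)\ge c\,\sin(\pi x_i)\sum_lw_l. \tag{3.5}$$

On the other hand, changing the coordinates one at a time gives

$$\iint|f(z)-f(z')|\,\nu(dz)\nu(dz')\le\sum_l\int2z_l(1-z_l)\,\partial_lf(z)\,\nu(dz)\le\sum_lw_l .$$

Integrating (3.5) from $x$ to $y\ge x$, we conclude that

$$Kf(y)-Kf(x)\ge c\,[u(y)-u(x)]\iint|f(z)-f(z')|\,\nu(dz)\nu(dz'). \tag{3.6}$$

Finally, let $F$ be an up-set. Apply to $1_F$ the semigroup of standard reflecting Brownian motion for a short time. This produces functions $f$ of the kind just considered, converging to $1_F$ in $L^1(\nu)$. Since $k$ is bounded, (3.6) passes to the limit. The double integral becomes $2\nu(F)\nu(F^c)$, which proves (S3). □

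We do not know whether (E2) can be omitted from Theorem 1.3.

### 3.4 The planar case

A finite real matrix $(c_{kl})$ is a *quantum correlation matrix* if $c_{kl}=\operatorname{tr}[\varrho\,(A_k\otimes B_l)]$ for a density matrix $\varrho$ and Hermitian matrices $A_k,B_l$ with spectra in $[-1,1]$. Tsirelson [18] proved that this holds if and only if $c_{kl}=\langle p_k,q_l\rangle$ for some real unit vectors $p_k,q_l$.

**Corollary 3.1.** *Let $d=2$. Assume the hypotheses of Theorem 1.1, together with (D1), (D2) and $a_{11},a_{22}>0$. Put*

$$\rho(r,s)=\frac{a_{12}(r,s)}{\sqrt{a_{11}(r)\,a_{22}(s)}}.$$

*Then $K^t$ is realizably monotone for all $t>0$ if and only if every finite matrix $(\rho(r_k,s_l))$ is a quantum correlation matrix.*

*Proof.* Normalize the vectors in (D3), and recall from Section 3.1 that (D3) may be checked on finite grids. □

By contrast, stochastic monotonicity places no restriction on $\rho$ beyond $|\rho|\le1$, which is the range of non-signalling correlations.

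The criterion also has a threshold at Hölder exponent $1/2$. The underlying estimates are familiar from the theory of Schur multipliers [2].

**Corollary 3.2.** *Consider driftless diffusions on $\mathbb R^2$ with $a_{11}=a_{22}=1$ and $a_{12}=\rho$, where $\rho$ is continuous and supported in $[0,1]^2$, and $|\rho|<1$. All of them are stochastically monotone.*

*(a) If $1/2<\alpha\le1$ and the $C^\alpha$ norm of $\rho$ is small enough, then every $K^t$ is realizably monotone.*

*(b) If $0<\alpha<1/2$, there are smooth $\rho$ of arbitrarily small $C^\alpha$ norm for which $K^t$ fails to be realizably monotone at all sufficiently small $t>0$.*

*Proof.* These diffusions are well posed [17, Chapter 7], so Theorem 1.1 applies.

(a) Expand $\rho(r,s)=\sum_{k\ge1}c_k(r)e_k(s)$ in the real trigonometric basis of $[0,1]$, ordered by frequency. Fix $\beta\in(1/2,\alpha)$. The embedding of $C^\alpha$ in the Sobolev space $H^\beta$ bounds the $\ell^2$ norm of $(k^\beta c_k(r))_k$ by a multiple of $\|\rho\|_{C^\alpha}$. The vectors $(k^{-\beta}e_k(s)1_{[0,1]}(s))_k$ are bounded in $\ell^2$, and the inner product of the two vectors is $\rho(r,s)$.

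If $\|\rho\|_{C^\alpha}$ is small, both families can be rescaled into the unit ball without changing this inner product. Two further orthogonal directions make them unit vectors. This gives (D3).

(b) Let $(H_{kl})$ be a Hadamard matrix of order $n$, with $n$ a large power of two. Its operator norm is $\sqrt n$, so

$$\sum_{k,l}H_{kl}\langle p_k,q_l\rangle\le n^{3/2}$$

for all unit vectors $p_k,q_l$. Using disjoint bumps of width of order $1/n$, choose $\rho$ with values $2n^{-1/2}H_{kl}$ on an $n\times n$ grid. The corresponding sum is $2n^{3/2}$, so (D3) fails. Meanwhile $\|\rho\|_{C^\alpha}=O(n^{\alpha-1/2})$. □

### 3.5 The Wright–Fisher diffusion

Let $x_1,\dots,x_d$ be the frequencies of all alleles other than a reference allele $0$, and order the simplex $\{x\ge0:\sum x_i\le1\}$ coordinatewise. The neutral Wright–Fisher diffusion with parent-independent mutation has

$$a_{ij}(x)=x_i(\delta_{ij}-x_j),\qquad b_i(x)=\vartheta_i-\vartheta x_i,$$

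where $\vartheta_0,\dots,\vartheta_d\ge0$ and $\vartheta$ is their sum.

**Proposition 3.3.** *Every $K^t$ is stochastically monotone. If $d\le2$, every $K^t$ is realizably monotone. If $d\ge3$, then $K^t$ fails to be realizably monotone for all sufficiently small $t>0$, and for every $t>0$ when $\vartheta=0$.*

*Proof.* The diffusion is Feller. It is the limit, on the time scale $n$, of the chain that samples $n$ independent individuals with type probabilities $p_i(x)=x_i+b_i(x)/n$; see [5, Section 10.1]. For $n\ge\vartheta$, each $p_i$ is an increasing function of $x_i$.

When $x\le y$, each individual can therefore be coupled so that having type $i\ge1$ under $x$ implies having the same type under $y$. For $d\le2$ there is a simultaneous construction. Give each individual a uniform variable $U$, and assign type $1$ if $U<p_1(x)$ and, when $d=2$, type $2$ if $U>1-p_2(x)$. Lemma 2.2 now proves the first two assertions.

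Let $d\ge3$. Let $A$ consist of the points of the simplex whose first three coordinates lie in $\{0,1/2\}$ and whose other coordinates vanish. There is no reflection term, so the Gaussian convergence in Lemma 2.3 holds at all of these points.

If monotone rules existed for a sequence $t\downarrow0$, that lemma would give variables $\xi_i=\xi_i(1/2)$, $i=1,2,3$, each of variance $1/4$. At a point with $x_i=x_j=1/2$ we have $a_{ii}+2a_{ij}+a_{jj}=0$. Hence

$$\xi_1+\xi_2=\xi_2+\xi_3=\xi_1+\xi_3=0. \tag{3.7}$$

This forces $\xi_1=0$, a contradiction.

Finally, let $\vartheta=0$, and let $\phi$ be a monotone rule for $K^t$ at any $t>0$. The coordinates are martingales, so the vectors $\phi(x,U)-x$ are centered, and the proof of Lemma 2.3 applies to them without a limit. If $x_i=x_j=1/2$, then $\phi_i(x,U)+\phi_j(x,U)$ is at most one and has mean one. So (3.7) holds again. It forces the first coordinate to equal $1/2$ almost surely at time $t$, whereas its variance is $(1-e^{-t})/4$. □
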